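\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{An Iterated-Logarithm Law for the Distillable Randomness of a Family of Two-Qubit States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties who share many copies of a bipartite state can convert them into shared randomness, at a net rate from which their classical communication is subtracted. For classical states a single message is optimal. We show that no bounded number of messages is optimal for all separable two-qubit states, even with collective operations on arbitrarily many copies. Suppose that each party holds the same uniformly random bit, encoded in one of two pure states with squared overlap $a$. We prove that, for every fixed $r$ and as $a\to0$, the best vanishing-error rate with $r$ messages falls short of one bit by $(1+o(1))\frac a4\ln^{(r)}(1/a)$ nats, where $\ln^{(r)}$ is the $r$-fold iterated logarithm. Our bounds are uniform in $r$. They show that $\log^*(1/a)-O(1)$ messages are necessary and sufficient to reach the optimal order $\Theta(a)$ of the shortfall. We also construct, for every $r$, separable states of larger dimension on which one additional message raises the rate by an arbitrarily large amount.
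\end{abstract}

\section{Introduction}

Devetak and Winter~\cite{DW04} quantified the classical correlations of a bipartite quantum state by the shared randomness that it yields in excess of the communication invested. They characterized this net rate for one-way communication and left the two-way problem open. Lami, Regula, Wang, and Wilde~\cite{LRWW} defined the rate $R_{\leftrightarrow}$ for general local operations and classical communication (LOCC), and they gave upper bounds that hold for any number of rounds. For isotropic states their bounds lie above the one-way rate. Wilde~\cite{Wil26} recently showed that part of this gap is due to interaction: two messages outperform one on every nontrivial qubit isotropic state.

This raises the question of how much interaction the definition of $R_{\leftrightarrow}$ needs. For classical states, one message already attains the mutual information~\cite{AC98}. For quantum states, one might hope that two messages suffice, or at least some number depending only on the local dimensions. We show that neither is true.

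Let $R_r$ denote the distillable randomness with $r$ messages and vanishing error, in nats. For $a\in(0,1)$, consider the separable two-qubit state
\begin{equation}
\rho^a\coloneqq\tfrac12\,\psi_0\otimes\psi_0+\tfrac12\,\psi_1\otimes\psi_1,
\qquad\langle\psi_0|\psi_1\rangle=\sqrt a.
\label{eq:state}
\end{equation}
It arises, for example, when a binary phase-modulated coherent state is divided by a balanced beam splitter. Define truncated iterated logarithms by
\begin{equation}
L_0\coloneqq1/a,\qquad L_{j+1}\coloneqq\max\{1,\ln L_j\}.
\label{eq:L}
\end{equation}
Our main result (Theorems~\ref{thm:converse} and~\ref{thm:direct}) is that, for all $a\in(0,1)$ and $r\geq1$,
\begin{equation}
L_r-3\ln L_r-8\leq\frac{\ln2-R_r(\rho^a)}{a/4}\leq L_r+13.
\label{eq:main}
\end{equation}
Hence, for every $r$, there is a two-qubit state with $R_1<R_2<\cdots<R_{r+1}$. By contrast, one message suffices to guess the bit in~\eqref{eq:state} with the minimum error probability~\cite{ABBMM05}. The gaps in~\eqref{eq:main} are small in absolute terms, but Theorem~\ref{thm:large} shows that they can be arbitrarily large when the dimension is allowed to grow.

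Let us compare this with earlier results on round complexity. LOCC tasks that need many rounds are known for a single copy of a state~\cite{Chi11,CH17,LGC23}. Those results do not constrain collective operations on many copies. In classical information theory, unboundedly many rounds can help in function computation~\cite{MI11,BGPW13}, and in generating shared randomness under a communication budget~\cite{BGGS18,GS19}. Here there is no budget, and interaction gives no classical advantage. Iterated logarithms also govern the round complexity of sparse set disjointness~\cite{ST13}. To our knowledge, \eqref{eq:main} gives the first infinite round hierarchy for an asymptotic LOCC distillation rate in fixed dimension.

The main step is the converse. After every round, the sender's uncertainty about the encoded bits is a lower bound on the total loss of rate, and this uncertainty can be bounded one copy at a time. We then weight the transcripts by the inner product between the two branches of the state. Under this weighting, a sender who gets far ahead of the receiver in using up their qubit becomes uncertain about the bit, so that each round can remove only one logarithm.

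Several ingredients come from earlier work. The potential in Proposition~\ref{prop:transcript} is a variant of one used by Bakshi and Rozos~\cite{BR26}. Embedding one copy among publicly sampled others is standard in information complexity~\cite{BJKS04}. Our protocol combines weak measurements with compression against quantum side information~\cite{DW03}, as does the two-round protocol of~\cite{Wil26}. The weak measurements are partial runs of the Dolinar receiver~\cite{Dol73,ABBMM05}.

We fix notation in Section~\ref{sec:notation} and study two interactive correlation measures in Section~\ref{sec:measures}. Section~\ref{sec:task} relates them to $R_r$. We prove~\eqref{eq:main} in Section~\ref{sec:qubits}, treat larger dimensions in Section~\ref{sec:large}, and list open questions in Section~\ref{sec:conclusion}.

\section{Notation}\label{sec:notation}

All systems and alphabets are finite, and all logarithms are natural. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy; see~\cite{W17} for their basic properties. For a vector $|\psi\rangle$, we set $\psi\coloneqq|\psi\rangle\!\langle\psi|$.

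In an \emph{$r$-round protocol} $\cP$, Alice and Bob speak alternately. In round $j$, the sender applies a local instrument, which may depend on the earlier messages, and announces its outcome $X_j$. The transcript is $T_j\coloneqq X_1\cdots X_j$. Since the parties may keep all environments, we assume that each outcome has a single Kraus operator. After round $j$, Alice holds $A_j$ and Bob holds $B_j$. Of these two systems, $S_j$ denotes the sender's and $Q_j$ the receiver's. The protocol is \emph{complete} if $S_r$ is one-dimensional.

With $h$ the binary entropy, define
\begin{equation}
\eta(w)\coloneqq h\!\left(\tfrac{1-\sqrt{1-w}}2\right),\quad
\lambda(w)\coloneqq\max\{2,\ln\tfrac1w\},
\end{equation}
for $w\in[0,1]$ and $w>0$, respectively. A qubit state $\omega$ has entropy $\eta(4\det\omega)$. Thus a bit with probabilities $\pi_0,\pi_1$ has entropy $\eta(w)$, where $w=4\pi_0\pi_1$. If it selects one of two pure states with squared overlap $o$, then the average state has entropy $\eta(w(1-o))$.

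\begin{lemma}\label{lem:eta}
For $0\leq x\leq w\leq1$ with $w>0$,
\begin{equation}
\frac x4\lambda(w)\leq\eta(w)-\eta(w-x)\leq\frac x4\left(3+\ln\frac1w\right).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:eta}.
\end{proof}

\section{Interactive Correlation Measures}\label{sec:measures}

For a state $\rho_{AB}$ and an $r$-round protocol $\cP$, define
\begin{equation}
J(\cP;\rho)\coloneqq\sum_{j=1}^rI(X_j;Q_j|T_{j-1}).
\end{equation}
Now suppose that the receiver of the last message performs a final measurement, with outcome $Y$. Let $p$ and $q$ be the distributions of $(T_r,Y)$ on the inputs $\rho_{AB}$ and $\rho_A\otimes\rho_B$, respectively. We set
\begin{equation}
J_r(\rho)\coloneqq\sup J(\cP;\rho),\qquad D_r(\rho)\coloneqq\sup D(p\Vert q).
\end{equation}
Both suprema range over $r$-round protocols, and the second also ranges over final measurements. A superscript $A$ or $B$ restricts a quantity to protocols in which that party speaks first.

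\subsection{Properties of the Interactive Measures}

We need three properties:
\begin{enumerate}
\item a comparison of the two measures (Proposition~\ref{prop:transcript}),
\item a bound on $J$ by what one party knows at one time (Proposition~\ref{prop:bottleneck}), and
\item a single-copy bound on $J_r(\rho^{\otimes n})$ (Proposition~\ref{prop:single}).
\end{enumerate}

\begin{proposition}[Transcript Inequality]\label{prop:transcript}
For every state, protocol, and final measurement, $D(p\Vert q)\leq J(\cP;\rho)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:transcript}.
\end{proof}

In the next two statements, we fix a decomposition
\begin{equation}
\rho_{AB}=\sum_k\pi_k\,\alpha_k\otimes\beta_k
\label{eq:sep}
\end{equation}
into pure product states, and we keep the label in a classical reference system $K$. Given $K$ and any transcript, the parties hold a pure product state.

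\begin{proposition}[Bottleneck Bound]\label{prop:bottleneck}
For $\rho$ as in~\eqref{eq:sep}, every $r$-round protocol $\cP$, and every $0\leq j\leq r$,
\begin{equation}
J(\cP;\rho)\leq\min\{I(K;A_jT_j),\,I(K;B_jT_j)\}.
\end{equation}
\end{proposition}

\begin{proof}
For $i\leq j$, we use $I(X_i;Q_i|KT_{i-1})=0$ to obtain
$I(X_i;Q_i|T_{i-1})\leq I(X_i;K|T_{i-1})$. These rounds therefore contribute at most $I(K;T_j)$. For $i>j$, data processing and the chain rule give
\begin{multline}
I(X_i;Q_i|T_{i-1})\\
\leq I(A_{i-1};B_{i-1}|T_{i-1})-I(A_i;B_i|T_i).
\label{eq:telescope}
\end{multline}
These rounds contribute at most $I(A_j;B_j|T_j)$. This is at most $I(K;A_j|T_j)$, because $I(A_j;B_j|KT_j)=0$. Adding the two contributions gives $I(K;A_jT_j)$. The argument for $B_j$ is the same.
\end{proof}

\begin{proposition}[Single-Copy Bound]\label{prop:single}
For $\rho$ as in~\eqref{eq:sep}, let
\begin{equation}
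\Theta_r\coloneqq\inf_{\cP}\max_{1\leq j\leq r}H(K|S_jT_j),
\end{equation}
where the infimum is over complete $r$-round protocols on one copy of $\rho$. Then, for every $n$,
\begin{equation}
\tfrac1nJ_r(\rho^{\otimes n})\leq H(K)-\Theta_r.
\end{equation}
\end{proposition}

\begin{proof}
Let $\cP$ be an $r$-round protocol on $\rho^{\otimes n}$. We may assume that it is complete, since measuring $S_r$ in a basis and appending the outcome to $X_r$ does not decrease $J$. Write $K_{-i}$ for all labels other than $K_i$. By Proposition~\ref{prop:bottleneck}, the chain rule, and strong subadditivity, for every $j$,
\begin{align}
nH(K)-J(\cP;\rho^{\otimes n})&\geq H(K^n|S_jT_j)\notag\\
&\geq\sum_{i=1}^nH(K_i|S_jT_jK_{-i}).
\label{eq:erasure}
\end{align}

Consider the following protocol on one copy. The first sender draws $i$ uniformly and $K_{-i}$ according to $\pi^{\otimes(n-1)}$, and includes both in the first message. Before acting for the first time, each party places the real system in position $i$ and prepares the other positions according to $K_{-i}$. They then follow $\cP$. This protocol is complete and has $r$ rounds. For every $j$, its value of $H(K|S_jT_j)$ is $1/n$ times the sum in~\eqref{eq:erasure}. Maximizing over $j$ proves the claim.
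\end{proof}

\section{Distillable Randomness with a Limited Number of Rounds}\label{sec:task}

We follow the definitions of~\cite{LRWW}, with the number of messages fixed. After an $r$-round protocol, the parties locally produce classical outputs $M,M'\in\{1,\ldots,d\}$. The error is one minus the fidelity of $(M,M')$ with a uniform, perfectly correlated pair. The net yield is $\ln d-\ln N$, where $N$ is the product of the sizes of the message alphabets. Let $R_r^\varepsilon(\rho)$ be the supremum of the net yields with error at most $\varepsilon$, and set
\begin{equation}
R_r(\rho)\coloneqq\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}\frac1nR_r^\varepsilon(\rho^{\otimes n}).
\end{equation}
Replacing $R_r^\varepsilon$ by $\sup_rR_r^\varepsilon$ gives $R_{\leftrightarrow}(\rho)$, for which the number of rounds may grow with $n$. The following statement extends the one-way formula of~\cite{DW04}.

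\begin{proposition}\label{prop:formula}
For every state $\rho_{AB}$ and every $r\geq1$,
\begin{equation}
R_r(\rho)=\lim_{n\to\infty}\frac{J_r(\rho^{\otimes n})}n=\lim_{n\to\infty}\frac{D_r(\rho^{\otimes n})}n,
\end{equation}
and $R_r(\rho)\geq J_r(\rho)$. The same holds when the first speaker is prescribed. Moreover, $R_{\leftrightarrow}(\rho)=\sup_rR_r(\rho)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:formula}.
\end{proof}

By data processing and the classical Stein lemma applied to blocks (cf.~\cite{BHLP}), the regularization of $D_r$ is the Stein exponent, with vanishing type-I error, for testing $\rho_{AB}$ against $\rho_A\otimes\rho_B$ with $r$ messages. All of our results on $R_r$ therefore hold for this exponent as well.

\section{Bounds for a Family of Two-Qubit States}\label{sec:qubits}

Fix $a\in(0,1)$ and $r\geq1$, and write $L\coloneqq L_r$. When $L>1$, no truncation has occurred in~\eqref{eq:L}, and the numbers $m_j\coloneqq L_{r+1-j}$ satisfy
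\begin{equation}
m_1=L,\qquad m_{j+1}=e^{m_j},\qquad e^{-m_r}=a.
\label{eq:m}
\end{equation}

\begin{theorem}\label{thm:converse}
For all $a\in(0,1)$ and $r\geq1$,
\begin{equation}
R_r(\rho^a)\leq\ln2-\frac a4\,(L_r-3\ln L_r-8).
\end{equation}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:single} and~\ref{prop:formula}, it suffices to take a complete $r$-round protocol on one copy and show that
\begin{equation}
C\coloneqq\frac4a\max_jH(K|S_jT_j)\geq L-3\ln L-8.
\end{equation}
The right-hand side is negative for $1\leq L\leq16$. We may thus assume that $L\geq16$ and $C\leq L$.

\emph{Step 1: A second distribution on transcripts.}
Given $K=k$ and a transcript $t$ of any length, let $|\alpha_k^t\rangle\otimes|\beta_k^t\rangle$ be the unnormalized state obtained by applying the Kraus operators. Its squared norm is $p(t|k)$, and $p(t)=\frac12(p(t|0)+p(t|1))$. Put
\begin{equation}
g(t)\coloneqq\langle\alpha_0^t|\alpha_1^t\rangle\langle\beta_0^t|\beta_1^t\rangle.
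\end{equation}
The empty transcript has $g=a$, and trace preservation gives $\sum_xg(tx)=g(t)$. Define a distribution $\mu$ on transcripts through the transition probabilities
\begin{equation}
\mu(x|t)\coloneqq\frac{|g(tx)|}{\sum_{x'}|g(tx')|}.
\end{equation}
The denominator is at least $|g(t)|$. By induction, $\mu$ is well defined and $\mu(t)\leq|g(t)|/a$. On the support of $\mu$, let
\begin{equation}
Z(t)\coloneqq\frac{|g(t)|}{a\,p(t)},\qquad Z_j\coloneqq Z(T_j).
\end{equation}
It follows that
\begin{equation}
p(t)\geq\frac{\mu(t)}{Z(t)},\qquad\E_\mu\frac1{Z_j}\leq1.
\label{eq:Z}
\end{equation}

\emph{Step 2: The sender's uncertainty.}
On the support of $\mu$, all local overlaps are nonzero. Define the random variable $s_j$ by requiring that the two normalized states of $S_j$ have squared overlap $a/s_j$, and set $s_0\coloneqq1$. Since the parties alternate, the two states of $Q_j$ have squared overlap $a/s_{j-1}$. Completeness gives $s_r=a$.

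For a transcript $t$ of length $j$, we have $|g(t)|^2=p(t|0)p(t|1)a^2/(s_js_{j-1})$. The posterior of $K$ therefore satisfies
\begin{equation}
w\coloneqq4\pi_0\pi_1=\frac{p(t|0)p(t|1)}{p(t)^2}=Z_j^2s_{j-1}s_j.
\end{equation}
By Lemma~\ref{lem:eta},
\begin{align}
H(K|S_j,T_j=t)&=\eta(w)-\eta(w-aw/s_j)\notag\\
&\geq\frac a4Z_j^2s_{j-1}\lambda(w).
\end{align}
Let $V(z,s,s')\coloneqq zs\,\lambda(z^2ss')$. The conditional entropy of a classical variable is non-negative, so we can drop the transcripts outside the support of $\mu$. Averaging with~\eqref{eq:Z} gives
\begin{equation}
\E_\mu V(Z_j,s_{j-1},s_j)\leq C,\qquad1\leq j\leq r.
\label{eq:V}
\end{equation}

The function $\lambda$ is non-increasing, so $V$ is non-increasing in $s'$. The function $\varphi(w)\coloneqq\sqrt w\lambda(w)$ is non-decreasing on $(0,\infty)$, and $V=\sqrt{s/s'}\,\varphi(z^2ss')$. Hence $V$ is non-decreasing in $z$ and in $s$.

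\emph{Step 3: Going backward through the rounds.}
Set
\begin{equation}
\ell_1\coloneqq L-3\ln L,\qquad\ell_j\coloneqq m_j/2\quad(2\leq j\leq r),
\end{equation}
and $\theta_j\coloneqq e^{-\ell_j}\leq1$. Since $s_r=a\leq\theta_r$, the event $\{s_1>\theta_1\}$ is contained in the union of the events
\begin{equation}
F_j\coloneqq\{s_{j-1}>\theta_{j-1},\ s_j\leq\theta_j\},\qquad2\leq j\leq r.
\end{equation}
Let $\bar Z_j\coloneqq\min\{Z_j,1\}$, so that $\E_\mu[1/\bar Z_j]\leq2$. On $F_j$, monotonicity gives
\begin{equation}
V(Z_j,s_{j-1},s_j)\geq V(\bar Z_j,\theta_{j-1},\theta_j)\geq\bar Z_j\theta_{j-1}\ell_j.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:V}, and $C\leq L$,
\begin{equation}
\mu(F_j)^2\leq\E_\mu[1/\bar Z_j]\;\E_\mu[\bar Z_j\mathbf 1_{F_j}]\leq\frac{2L}{\theta_{j-1}\ell_j}.
\end{equation}
For $j=2$, we have $\theta_1\ell_2=L^3/2$, so $\mu(F_2)\leq2/L$. For $j\geq3$, we have $\theta_{j-1}\ell_j=e^{m_{j-1}/2}/2$ and $m_{j-1}\geq e^L+j-3$. Thus
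\begin{align}
\sum_{j\geq3}\mu(F_j)&\leq2\sqrt L\sum_{j\geq3}e^{-m_{j-1}/4}\notag\\
&\leq10\sqrt L\,e^{-e^L/4}\leq\frac1L.
\end{align}
We conclude that $\mu(s_1>\theta_1)\leq3/L$.

\emph{Step 4: The first round.}
Put $\ell\coloneqq\ell_1-\ln4\in(0,L)$. If $s_1\leq\theta_1$, then
\begin{align}
V(Z_1,1,s_1)&\geq V(\min\{Z_1,2\},1,\theta_1)\notag\\
&\geq\ell\min\{Z_1,2\}\geq\ell\,(2-1/Z_1).
\end{align}
Since $V\geq0$, in all cases we have
\begin{equation}
V(Z_1,1,s_1)\geq\ell\left(2-1/Z_1-2\cdot\mathbf 1_{\{s_1>\theta_1\}}\right).
\end{equation}
Taking expectations and using~\eqref{eq:Z} and~\eqref{eq:V}, we find that
\begin{equation}
C\geq\ell\,(1-6/L)\geq\ell-6\geq L-3\ln L-8,
\end{equation}
as required.
\end{proof}

To match this bound, we use measurements for which the variables $s_j$ are deterministic.

\begin{lemma}[Partial Dolinar Measurement]\label{lem:dolinar}
Suppose that a party holds one of two pure states with squared overlap $o>0$, and that the prior has $4\pi_0\pi_1=w>0$. For every $\kappa\in[o,1]$, there is an instrument such that, after each outcome, the posterior has $4\pi_0'\pi_1'=\kappa w$ and the two pure states have squared overlap $o/\kappa$.
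\end{lemma}

\begin{proof}
See Appendix~\ref{app:dolinar}.
\end{proof}

\begin{theorem}\label{thm:direct}
For all $a\in(0,1)$ and $r\geq1$,
\begin{equation}
R_r(\rho^a)\geq J_r(\rho^a)\geq\ln2-\frac a4\,(L_r+13).
\end{equation}
\end{theorem}

\begin{proof}
Fix numbers $1=s_{-1}=s_0\geq s_1\geq\cdots\geq s_r=a$. In round $j$, the sender applies Lemma~\ref{lem:dolinar} to the current posterior, with $\kappa=s_j/s_{j-2}$. By induction, after round $j$ the posterior has $w=s_js_{j-1}$, the sender's squared overlap is $a/s_j$, and the receiver's is $a/s_{j-1}$. The requirement $\kappa\geq o$ holds because $s_j\geq a$. The decrease in the receiver's entropy is
\begin{multline}
I(X_j;Q_j|T_{j-1})\\
=\eta\big(s_{j-2}(s_{j-1}-a)\big)-\eta\big(s_j(s_{j-1}-a)\big).
\end{multline}
Regrouping the sum and using $\eta(0)=0$, we obtain
\begin{multline}
J(\cP;\rho^a)=\eta(1-a)\\
-\sum_{j=1}^r\Big[\eta\big(s_j(s_{j-1}-a)\big)-\eta\big(s_{j-1}(s_j-a)\big)\Big].
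\end{multline}
The $j$th bracket is at most $\eta(s_js_{j-1})-\eta(s_js_{j-1}-as_{j-1})$. Applying Lemma~\ref{lem:eta} to these differences and to $\eta(1)-\eta(1-a)$ gives
\begin{equation}
\frac{\ln2-J(\cP;\rho^a)}{a/4}\leq3+\sum_{j=1}^rs_{j-1}\Big(3+\ln\frac1{s_js_{j-1}}\Big).
\label{eq:sum}
\end{equation}

Suppose first that $L>1$. With $m_j$ as in~\eqref{eq:m}, choose $s_1=e^{-m_1}$, $s_r=e^{-m_r}$, and $s_j=e^{-2m_j}$ for $1<j<r$. This sequence is decreasing because $m_{j+1}\geq2m_j$. The first term of the sum in~\eqref{eq:sum} equals $3+L$. For $j\geq2$, we have $m_j\geq e$, and so
\begin{equation}
3+\ln\frac1{s_js_{j-1}}\leq3+3m_j\leq4.2\,m_j.
\end{equation}
Also, $s_1=1/m_2$, and $s_{j-1}=m_j^{-2}$ for $j\geq3$. Since $m_3>15$, the terms with $j\geq2$ add up to at most $4.2\,(1+2/15)<5$. The right-hand side of~\eqref{eq:sum} is thus at most $L+11$.

Now suppose that $L=1$. If $a<1/e$, use only $r'$ rounds, where $r'\geq1$ is the last index with $L_{r'}>1$. Then $L_{r'}+11\leq e+11<14$. If $a\geq1/e$, the claimed lower bound is negative. Finally, $R_r\geq J_r$ by Proposition~\ref{prop:formula}.
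\end{proof}

Let $\log^*(1/a)$ denote the least $r\geq1$ for which $L_r=1$.

\begin{corollary}\label{cor:hierarchy}
The following statements hold.
\begin{enumerate}
\item If $L_r\geq36$, then $R_1(\rho^a)<R_2(\rho^a)<\cdots<R_{r+1}(\rho^a)$. For every $r$, this chain also holds for some full-rank separable two-qubit state.
\item $a/2\leq\ln2-R_{\leftrightarrow}(\rho^a)\leq7a/2$.
\item For each fixed $c\geq7/2$, the least $r$ with $R_r(\rho^a)\geq\ln2-ca$ equals $\log^*(1/a)-O_c(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1), note that $L_j\geq36$ for all $j\leq r$, and that $x-3\ln x-8>\ln x+13$ for $x\geq36$. The two theorems then give $R_j(\rho^a)<J_{j+1}(\rho^a)$ for $j\leq r$. Now apply weak depolarizing noise to both qubits. This cannot increase $R_j$, and $J(\cP;\cdot)$ is continuous for each fixed $\cP$. The inequalities therefore persist.

For 2), Proposition~\ref{prop:bottleneck} with $j=0$, applied to $n$ copies, gives $R_{\leftrightarrow}(\rho^a)\leq\eta(1-a)\leq\ln2-a/2$. The other inequality is Theorem~\ref{thm:direct} with $r=\log^*(1/a)$.

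That choice of $r$ also suffices for 3). Conversely, if $R_r(\rho^a)\geq\ln2-ca$, then Theorem~\ref{thm:converse} bounds $L_r$ in terms of $c$ alone, and hence it bounds $\log^*(1/a)-r$.
\end{proof}

The relative-entropy bound $\Gamma$ of~\cite{LRWW} satisfies $R_{\leftrightarrow}\leq\Gamma\leq I(A;B)$, and $I(A;B)\leq\eta(1-a)$ for $\rho^a$. Thus $\ln2-\Gamma(\rho^a)=\Theta(a)$. On this family, $\Gamma$ gives the correct order of the loss, and no fixed number of rounds attains that order.

\section{Large Gaps in Higher Dimensions}\label{sec:large}

Our second construction combines the locking of classical correlations~\cite{DHLST04} with pointer chasing~\cite{NW93,BGGS18}: each message reveals the basis in which the next one is stored.

\begin{theorem}\label{thm:large}
For every $r\geq2$ and every odd prime $d$, there is a separable state $\rho_{AB}$ with $d_Ad_B\leq d^{2^{r+1}}$ such that
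\begin{align}
R_r^A(\rho)&=I(A;B)=\ln d,\\
R_{r-1}(\rho)&\leq R_r^B(\rho)\leq r^2\ln2.
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

In particular, no fixed number of rounds achieves a constant fraction of $R_{\leftrightarrow}$ on all separable states.

\section{Conclusion}\label{sec:conclusion}

We determined, to leading order in the overlap, how the distillable randomness of the states~\eqref{eq:state} depends on the number of rounds. It follows that the supremum over rounds in the definition of $R_{\leftrightarrow}$ cannot be truncated at any value depending only on the dimension.

The state that separates $r$ rounds from $r+1$ depends on $r$. We have not shown that a single finite-dimensional state satisfies $R_r<R_{\leftrightarrow}$ for every $r$, although we expect this of $\rho^a$. Our converse assumes vanishing error, and a strong converse version remains to be proved. It is also open whether isotropic states obey a similar law, since Proposition~\ref{prop:bottleneck} relies on separability.

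\appendices

\section{Proof of Lemma~\ref{lem:eta}}\label{app:eta}

For $0<w<1$, differentiation gives
\begin{equation}
4\eta'(w)=\frac{2\operatorname{artanh}\sqrt{1-w}}{\sqrt{1-w}}=\sum_{k\geq0}\frac{2(1-w)^k}{2k+1}.
\end{equation}
Hence $\eta$ is increasing and concave. Comparing with the series $\ln(1/w)=\sum_{k\geq1}(1-w)^k/k$ shows that
\begin{equation}
\lambda(w)\leq4\eta'(w)\leq2+\ln(1/w).
\end{equation}
The lower bound in the lemma follows from concavity. The upper bound follows by integration, because the average of $\ln(w/y)$ over $y\in[w-x,w]$ is at most its average over $[0,w]$, which equals one.

\section{Proof of Proposition~\ref{prop:transcript} (Transcript Inequality)}\label{app:transcript}

Let $\rho^t$ be the state given the transcript $t$ on input $\rho_{AB}$. On input $\rho_A\otimes\rho_B$, the state given $t$ is a product state $\sigma_A^t\otimes\sigma_B^t$. Define
\begin{equation}
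\Psi_j\coloneqq D(p_{T_j}\Vert q_{T_j})+\E\big[D(\rho_A^t\Vert\sigma_A^t)+D(\rho_B^t\Vert\sigma_B^t)\big],
\end{equation}
with $t\sim p_{T_j}$. All terms are finite, since $\rho_{AB}$ is bounded by a multiple of $\rho_A\otimes\rho_B$. Also, $\Psi_0=0$.

Suppose that Alice speaks in round $j$. The first two terms together are the relative entropy between the two executions on her system and the transcript, so their sum does not increase. On Bob's side, $\sigma_B^{tx}=\sigma_B^t$ and $\sum_xp(x|t)\rho_B^{tx}=\rho_B^t$. Therefore
\begin{multline}
\sum_xp(x|t)D(\rho_B^{tx}\Vert\sigma_B^{tx})\\
=D(\rho_B^t\Vert\sigma_B^t)+I(X_j;B_j|T_{j-1}=t).
\end{multline}
Thus $\Psi_j\leq\Psi_{j-1}+I(X_j;Q_j|T_{j-1})$, and the same holds when Bob speaks. Data processing under the final measurement gives $D(p\Vert q)\leq\Psi_r\leq J(\cP;\rho)$.

\section{Proof of Proposition~\ref{prop:formula}}\label{app:formula}

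\emph{Achievability.} We use the following theorem of~\cite{DW03}. For every classical--quantum state on $XQ$ and every $\delta>0$, there is a function of $X^m$ taking at most $e^{m(H(X|Q)+\delta)}$ values such that, given its value, a measurement of $Q^m$ recovers $X^m$ with probability tending to one.

Run a fixed protocol $\cP$ on each of $m$ copies of $\rho$. In round $j$, transmit $X_j^m$ by means of this theorem, with side information $(Q_jT_{j-1})^m$. By the gentle measurement lemma~\cite{W17}, decoding changes the joint state of both laboratories by $o(1)$ in trace norm. Since $r$ is fixed, both parties end up knowing $T_r^m$, up to a total error $o(1)$. They output a hash of $T_r^m$ that is asymptotically uniform on $\lceil e^{m(H(T_r)-\delta)}\rceil$ values. As $\delta\to0$, the net rate approaches
\begin{equation}
H(T_r)-\sum_{j=1}^rH(X_j|Q_jT_{j-1})=J(\cP;\rho).
\end{equation}
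Applying this to blocks of $n$ copies gives
\begin{equation}
R_r(\rho)\geq\sup_n\tfrac1nJ_r(\rho^{\otimes n}).
\label{eq:ach}
\end{equation}

\emph{Converse.} Consider an $r$-round distillation protocol on $n$ copies, with error at most $\varepsilon$. Let $\omega$ and $\tau$ be the distributions of $(M,M')$ on the inputs $\rho^{\otimes n}$ and $(\rho_A\otimes\rho_B)^{\otimes n}$. Append the last sender's output to the last message, and regard the other output as the final measurement. Data processing then gives $D(\omega\Vert\tau)\leq D_r(\rho^{\otimes n})$.

On the product input, $M$ and $M'$ are independent given the original transcript $t$, with distributions $f_t$ and $g_t$, say. There are at most $N$ transcripts. Hence, in the spirit of the fidelity bound in~\cite{LRWW},
\begin{equation}
\sum_u\sqrt{\tau(u,u)}\leq\sum_{t,u}\sqrt{q(t)f_t(u)g_t(u)}\leq\sqrt N.
\end{equation}
Fix $0<\delta<1-\sqrt\varepsilon$. Let $G$ consist of the pairs $(u,u)$ with $\sqrt{\tau(u,u)}\leq\sqrt N/(\delta d)$. At most $\delta d$ values of $u$ are excluded. Since $\omega$ is within total variation distance $\sqrt\varepsilon$ of the ideal distribution,
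\begin{equation}
\omega(G)\geq1-\delta-\sqrt\varepsilon,\qquad\tau(G)\leq\frac N{\delta^2d}.
\end{equation}
The inequality $D(\omega\Vert\tau)\geq\omega(G)\ln(1/\tau(G))-\ln2$ now yields
\begin{equation}
\ln\frac dN\leq\frac{D_r(\rho^{\otimes n})+\ln2}{1-\delta-\sqrt\varepsilon}+2\ln\frac1\delta.
\label{eq:oneshot}
\end{equation}
Divide by $n$, let $n\to\infty$, and then let $\varepsilon,\delta\to0$. This gives $R_r(\rho)\leq\liminf_n\frac1nD_r(\rho^{\otimes n})$. Together with~\eqref{eq:ach} and Proposition~\ref{prop:transcript}, it shows that both limits exist and equal $R_r(\rho)$. Neither argument changes the first speaker.

Finally, $D_r(\rho^{\otimes n})\leq n\sup_{r'}R_{r'}(\rho)$ for all $r$ and $n$, and the other terms in~\eqref{eq:oneshot} do not depend on $r$. Hence $R_{\leftrightarrow}(\rho)\leq\sup_rR_r(\rho)$. The reverse inequality holds by definition.

\section{Proof of Lemma~\ref{lem:dolinar} (Partial Dolinar Measurement)}\label{app:dolinar}

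The prior has bias $|\pi_0-\pi_1|=\sqrt{1-w}\leq\sqrt{1-\kappa w}$. It is therefore a mixture $\sum_{x=\pm}p_x\pi^x$ of the two distributions with $\pi_0^\pm-\pi_1^\pm=\pm\sqrt{1-\kappa w}$. Define the classical channel $P(x|k)\coloneqq p_x\pi_k^x/\pi_k$. Its posteriors are $\pi^x$, and
\begin{equation}
\sum_x\sqrt{P(x|0)P(x|1)}=\sum_xp_x\sqrt{\kappa w/w}=\sqrt\kappa.
\end{equation}
Choose phases so that the given states satisfy $\langle\alpha_0|\alpha_1\rangle=\sqrt o$. Take unit vectors with $\langle\alpha_0'|\alpha_1'\rangle=\sqrt{o/\kappa}$. The map
\begin{equation}
|\alpha_k\rangle\mapsto\sum_x\sqrt{P(x|k)}\,|x\rangle\otimes|\alpha_k'\rangle
\end{equation}
preserves inner products, so it extends to an isometry. Applying it and measuring $x$ gives the required instrument.

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

\emph{The state.} For an odd prime power $s$, let $\chi$ be a nontrivial additive character of $\mathbb F_s$. For $k=(b,c)\in\mathbb F_s^2$ and $l\in\mathbb F_s$, take the vectors of~\cite{WF89},
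\begin{equation}
|\phi_{k,l}\rangle\coloneqq\frac1{\sqrt s}\sum_{x\in\mathbb F_s}\chi\big(bx^2+(c+l)x\big)|x\rangle.
\end{equation}
For fixed $k$, they form an orthonormal basis. For fixed $l$ and uniform $k$, we have $\E\,\phi_{k,l}=I/s$. Since $x+y$ and $x^2+y^2$ determine the multiset $\{x,y\}$, we also have
\begin{equation}
\E\,\phi_{k,l}^{\otimes2}=\frac{I+F-\sum_x|xx\rangle\!\langle xx|}{s^2}\leq\frac{2I}{s^2},
\label{eq:design}
\end{equation}
where $F$ is the swap operator.

Take registers $W_0,\ldots,W_r$ of dimensions $d_j\coloneqq d^{2^{r-j}}$. Let $K_j\in\mathbb F_{d_j}$ be independent and uniform for $j<r$, and let $K_r\coloneqq0$. Prepare $W_0$ in the basis state $|K_0\rangle$. For $j\geq1$, prepare $W_j$ in the state $\phi_{K_{j-1},K_j}$, reading $K_{j-1}$ as an element of $\mathbb F_{d_j}^2$. Alice holds the even registers and Bob holds the odd ones.

The registers of one party depend on disjoint sets of labels, so both marginals are maximally mixed. Different values of $K$ give orthogonal states, as one sees from the first index at which they differ. Hence $I(A;B)=\ln d_r=\ln d$.

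\emph{Alice speaks first.} In round $j$, the holder of $W_{j-1}$ knows its basis, measures it, and announces $K_{j-1}$. The last message contributes $I(K_{r-1};W_r)=\ln d$ to $J$. Summing~\eqref{eq:telescope} over all rounds shows that $J$ never exceeds the mutual information. Thus $R_r^A(\rho)=\ln d$.

\emph{Bob speaks first.} Consider $n$ copies, and let $W_j$ and $K_j$ now denote $n$-tuples. Number the $r$ rounds and the final measurement as steps $i=0,\ldots,r$. The party making step $i$ holds exactly those $W_j$ for which $j-i$ is odd.

Let $T$ be the record of all outcomes up to step $i$. Its probability factorizes as $p(t|K)=f_t(K)g_t(K)$. Here $f_t$ is the expectation of a positive operator in the initial state of the party making step $i$, and $g_t$ is the corresponding factor for the other party. Define $\bar f_t$ and $\bar g_t$ by replacing every $W_j$ with $j\geq i$ by the maximally mixed state. They depend only on $K_{<i}$, and $\bar f_t\bar g_t$ is a probability distribution in $t$.

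Set $x_i\coloneqq\E\ln(f_T/\bar f_T)$, with the expectation taken in the actual execution, and set $x_{-1}\coloneqq0$. The other party does not act in step $i$ and does not hold $W_{i-1}$. Therefore $\E\ln(g_T/\bar g_T)=x_{i-1}$, and
\begin{equation}
I(K_{\geq i};T|K_{<i})\leq\E\ln\frac{p(T|K)}{\bar f_T\bar g_T}=x_i+x_{i-1}.
\label{eq:info}
\end{equation}

Now fix $t$ and $K_{<i}$, and let $K_{\geq i}$ be uniform. The registers $W_{i+1},W_{i+3},\ldots$ then consist of at most $nr$ independent factors, each satisfying~\eqref{eq:design}. The average of $f_t^2$ is thus at most $2^{nr}\bar f_t^2$. Apply the variational inequality $\E_P\,u\leq D(P\Vert P')+\ln\E_{P'}e^u$, with $P$ the posterior of $K_{\geq i}$, $P'$ uniform, and $u=2\ln(f_t/\bar f_t)$. Averaging over $t$ and $K_{<i}$ and using~\eqref{eq:info}, we obtain
\begin{equation}
2x_i\leq x_i+x_{i-1}+nr\ln2.
\end{equation}
It follows that $x_{r-1}\leq nr^2\ln2$. Also $x_r=0$, because the party making step $r$ does not hold $W_r$.

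For $i=r$, average the modified input over $K_{r-1},\ldots,K_0$ in turn. Every register becomes maximally mixed, so the average of $\bar f_t\bar g_t$ is $q(t)$. Joint convexity gives
\begin{equation}
D(p\Vert q)\leq x_r+x_{r-1}\leq nr^2\ln2.
\end{equation}
By Proposition~\ref{prop:formula}, $R_r^B(\rho)\leq r^2\ln2$. Adding an empty first or last message turns any $(r-1)$-round protocol into an $r$-round protocol in which Bob speaks first. Hence $R_{r-1}(\rho)\leq R_r^B(\rho)$.

\end{document}
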